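# How the average inter-sample time of event-triggered control can depend on the triggering threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic event-triggered control (PETC) is tuned through a threshold, and a larger threshold is expected to save communications. Gleizer and Mazo measure the savings by the smallest average inter-sample time (SAIST), which they bound with finite-state abstractions. We determine how the SAIST can depend on the threshold of the relative-error triggering rule. Fix a maximum inter-sample time of $\bar k\ge2$ checking periods, a compact interval of thresholds in $(0,1)$, and $0<\varepsilon<1$. A function from this interval to $[1+\varepsilon,\bar k]$ is the SAIST of a stable linear loop if and only if it is lower semianalytic. In particular, every Borel function with values in this range occurs. The realizing loops are fully actuated, finely tuned, and of dimension $O(\bar k/\varepsilon)$. One of them has SAIST $\bar k$ on the whole interval, although no finite-state abstraction certifies even $1+\varepsilon$. An effective version gives a fixed loop for which telling $1+\varepsilon$ from $\bar k$, given a rational threshold, is $\Sigma^1_1$-complete. Non-monotonicity itself needs no fine tuning: on an open set of loops containing a controlled double integrator, raising the threshold divides the SAIST by at least $\bar k/2$.

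**Keywords:** event-triggered control, abstractions, undecidability

## 1. INTRODUCTION

When a feedback loop is closed over a network, each sample costs bandwidth and energy. Event-triggered control transmits only when the last sample has become too inaccurate. In Tabuada's rule [2], this means that the relative error exceeds a threshold $\sigma$. In *periodic* event-triggered control (PETC) [3], the rule is checked at regular instants. The threshold is the parameter with which a designer trades control performance for traffic, so it is natural to ask *how the traffic can depend on it*.

Earlier work on this traffic falls into two groups. The first describes the asymptotic inter-sample times (ISTs) of planar systems [4, 5]. The second builds finite models of the traffic [1, 6, 7, 8]. In this group, Gleizer and Mazo [1, 6] introduced the *smallest average inter-sample time* (SAIST). They bound it from below by the minimum cycle mean of an $l$-complete abstraction, and they certify equality when the minimizing cycle is a true behavior. They later showed that the traffic can be chaotic [7]. Chen, Wang and Hu [8] study how single transitions between ISTs appear as $\sigma$ varies.

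Two observations in [1] motivate this paper. First, the computed SAIST never decreases with $\sigma$, which the authors regard as expected [1, §6.2]. Second, for an abstract system with behaviors $(1^n2^n)^\omega$, the lower bounds do not converge to the true value [1, Example 1]. We ask how far monotonicity and convergence can fail for actual stable linear loops. Let $\bar k\ge2$ be the maximum IST, let $[a,b]\subset(0,1)$, and let $0<\varepsilon<1$. We prove the following.

1. A function $[a,b]\to[1+\varepsilon,\bar k]$ is the SAIST of a stable loop exactly when it is lower semianalytic. Dimension $O(\bar k/\varepsilon)$ suffices, with full actuation. The statement is false for $\varepsilon=0$.
2. One stable loop has SAIST $\bar k$ at every $\sigma\in[a,b]$, while all its finite-state abstractions have value below $1+\varepsilon$.
3. For one stable loop with algebraic transition matrices, deciding whether a rational threshold gives SAIST $1+\varepsilon$ or $\bar k$ is $\Sigma^1_1$-complete (here $a,b,\varepsilon$ are rational). Hence no computable sequence of estimates, monotone or not, converges to the SAIST in general.
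4. On an open set of planar single-input loops, the SAIST falls from $\bar k$ to at most $2$ when the threshold is raised.

The proofs borrow several ideas from the theory of computation. Piecewise affine maps can simulate machines [9], also when all initial states must be accounted for [10]. A real coefficient can store an oracle [11]. Recurrence problems are typically $\Sigma^1_1$-complete [12]. Block matrices reduce many modes to two [13]. The additional difficulties here are that the only test available is the relative-error rule, that all modes must come from one sample-and-hold plant, and that the value must be exact for a continuum of thresholds at once.

The problem is stated in §2, and §3 collects preliminary results. In §4 we prescribe the limit averages of a class of two-mode systems, and in §5 we transfer the result to PETC. The planar example is in §6, and conclusions are in §7. The two longer proofs are in the appendices.

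### 1.1. Notation

The Euclidean norm is $|\cdot|$. Sequences are written as words, with powers denoting repetition. We set $\operatorname{LimAvg}(k_0k_1\dots)=\liminf_n\frac1n\sum_{i<n}k_i$. The *density* of a binary sequence is $\operatorname{dens}(\beta)=\limsup_n\frac1n\sum_{i<n}\beta_i$. Throughout, $\bar k\ge2$ and $0<a<b<1$.

## 2. PROBLEM STATEMENT

A *loop* is a system $\dot\xi=A\xi+BK\hat\xi$ on $\mathbb R^n$, where $\hat\xi$ is the most recent sample of $\xi$. Time is scaled so that the checking period is $1$. If the sample is $x$, then $k$ periods later the state is $M(k)x$, where
$$M(k)=e^{Ak}+\int_0^k e^{As}\,ds\,BK .$$
The relative-error rule with threshold $\sigma$ gives the IST and the next sample as
$$\begin{aligned}\kappa_\sigma(x)&=\min\{k\ge1:\ |M(k)x-x|>\sigma|M(k)x|\ \text{ or }\ k=\bar k\},\\ x_{i+1}&=M(\kappa_\sigma(x_i))\,x_i .\end{aligned}\tag{1}$$
Following [1], define
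$$\mathrm{SAIST}(\sigma)=\inf_{x_0\in\mathbb R^n}\operatorname{LimAvg}\big(\kappa_\sigma(x_0)\kappa_\sigma(x_1)\dots\big)\in[1,\bar k].$$
We call $\sigma\mapsto\mathrm{SAIST}(\sigma)$ the *threshold curve* of the loop.

**Definition 1 (Stable loop).** A loop is *stable* if $A+BK$ is Hurwitz and $M(1),\dots,M(\bar k)$ are strict contractions in a common norm.

A stable loop is globally exponentially stable for every sequence of ISTs, and therefore at every threshold.

**Objective of this paper.** We want to characterize the threshold curves of stable loops, and to deduce the limits of any method that estimates them.

## 3. BACKGROUND AND PRELIMINARY RESULTS

### 3.1. Abstractions

**Definition 2 (Finite-state abstraction).** A *finite-state abstraction* of a loop at threshold $\sigma$ is a finite directed graph with a set of initial vertices and an output in $\{1,\dots,\bar k\}$ at each vertex. Every IST sequence of (1) must be the output of a path from an initial vertex. The *value* of the abstraction is the infimum of $\operatorname{LimAvg}$ over the outputs of all infinite paths from initial vertices.

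The value is a lower bound on $\mathrm{SAIST}(\sigma)$. The definition covers the $l$-complete models of [1] and all other finite-state simulations.

### 3.2. Analytic sets

We use the following standard facts [14, 15]. A set $\mathcal A\subseteq\mathbb R^2$ is *analytic* if and only if it is the projection of a set
$$\textstyle\bigcap_{j\ge1}H_j\subseteq\mathbb R^2\times[0,1],\qquad H_j\subseteq\mathbb R^3\text{ open}.\tag{2}$$
It is $\Sigma^1_1$ (effectively analytic) if and only if the $H_j$ can be chosen so that an algorithm, given $j$, lists rational open boxes whose union is $H_j$.

In every dimension, analytic sets include the Borel sets and are closed under finite unions and intersections, projections, and continuous images and preimages. The same holds for $\Sigma^1_1$ sets, with "arithmetical" and "computable" in place of "Borel" and "continuous". Some analytic sets are not Borel. There are $\Sigma^1_1$-complete sets of integers, and they are not arithmetical.

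**Definition 3 (cf. [16]).** A function $g:[a,b]\to\mathbb R$ is *lower semianalytic* if $\{(\sigma,q):g(\sigma)<q\}$ is analytic. It is *effectively* lower semianalytic if this set is $\Sigma^1_1$.

### 3.3. Elementary properties of loops

**Proposition 1.** *Every threshold curve is lower semianalytic on $[a,b]$. It is effectively so if $a,b$ are rational and the $M(k)$ have algebraic entries.*

*Proof.* The pairs $(\sigma,x_0)$ that generate a given finite IST word form a semialgebraic set. Hence the triples $(\sigma,q,x_0)$ with $\operatorname{LimAvg}<q$ form a Borel set, which is arithmetical for algebraic data. Now project along $x_0$. ∎

The extreme value $1$ does obey a form of monotonicity.

**Proposition 2.** *If $0<\sigma_0<\sigma_1$ and $\inf_{\sigma\ge\sigma_1}\mathrm{SAIST}(\sigma)=1$, then $\mathrm{SAIST}(\sigma_0)=1$.*

*Proof.* Let $M=M(1)$, and let $Y$ be the range of $M^n$, on which $M$ is invertible. By hypothesis, arbitrarily long runs of the IST $1$ occur at thresholds $\sigma\ge\sigma_1$. After $n$ steps of such a run the state lies in $Y\setminus\{0\}$. Normalizing these states and passing to a limit gives a unit vector $x\in Y$ with
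$$|M^{i+1}x-M^ix|\ge\sigma_1|M^{i+1}x|>\sigma_0|M^{i+1}x|\qquad\text{for all }i\ge0 .$$
So $x$ generates $1^\omega$ at threshold $\sigma_0$. ∎

Let $S_k(z)=1+z+\dots+z^{k-1}$. The next lemma shows that two matrices determine all the $M(k)$.

**Lemma 1.** *Let $D,E$ be real $n\times n$ matrices, with the spectrum of $E$ in the open right half-plane. Let $A$ be the principal logarithm of $E$, and put $\Phi=\int_0^1e^{As}ds$, $B=I$ and $K=\Phi^{-1}D-A$. Then $M(k)=I+S_k(E)D$.*

*Proof.* The eigenvalues of $A$ have imaginary parts in $(-\pi/2,\pi/2)$, so $\Phi$ is invertible. Moreover, $M(k)=I+\int_0^ke^{As}ds\,(A+BK)$ and $\int_0^ke^{As}ds=S_k(E)\Phi$. ∎

## 4. LIMIT AVERAGES OF TWO-MODE SYSTEMS

**Definition 4 (Two-mode system).** A *two-mode system* consists of matrices $T_0,T_1,\Gamma\in\mathbb R^{d\times d}$, with $\Gamma$ invertible. Its *traces* at threshold $\sigma$ are the binary sequences generated, from any $x_0$, by
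$$\beta_i=1\iff|\Gamma x_i|>\sigma|x_i|,\qquad x_{i+1}=T_{\beta_i}x_i .$$

In this section we prescribe the largest density of a trace as a function of the threshold. We use the increasing change of variable
$$\tau(\sigma)=\sqrt{(\sigma^2-a^2/4)/(1-\sigma^2)},$$
and fix rational numbers $0<\tau_0\le\tau(a)$ and $\tau_1\ge\tau(b)$.

### 4.1. Linear programs with one kind of test

**Definition 5 (Program).** A *program* has a register vector $v$ and finitely many lines $q=1,2,\dots$. At parameter $\tau$, line $q$ has outcome $1$ if $|C_qv|>\tau|v|$ and outcome $0$ otherwise, where $C_q$ is a square matrix. The line and its outcome determine a linear update of $v$ and the next line. Some lines are *waits*, at which outcome $0$ repeats the line.

An execution may start at any line with any $v$. On entering line $q$, it prints the *header* $\langle q\rangle=0\,1^{q+1}0$ and then the outcome. Repetitions of a wait print only the outcome. Once $v=0$, only zeros are printed. The printed sequence is a *trace*.

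The headers force every initial state of a two-mode system to follow a single execution eventually.

**Lemma 2.** *For every program there is a two-mode system with the following properties, for all $\sigma\in[a,b]$ and $\tau=\tau(\sigma)$. Every trace of the program is a trace of the system. Every trace of the system with infinitely many ones shares a tail with a trace of the program. The dimension depends only on the numbers of lines and registers, and the system is rational if $a$ and the program are.*

*Proof.* We build a graph with edges labeled $0$ or $1$. For each line $q$, take a chain of edges spelling $\langle q\rangle$ and ending at a *test node*. From the test node, draw an edge for each outcome to the start of the next line's chain. The exception is the $0$-edge of a wait, which is a self-loop.

Edges leaving a test node carry the corresponding update matrix, and chain edges carry the identity. The test node of line $q$ has test matrix $C_q$. A chain node has test matrix $2\tau_1I$ if its outgoing label is $1$, and $0$ otherwise.

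Let $w$ consist of one register vector for each node, and let $C$ be the block diagonal matrix of test matrices. Let $T'_\beta$ move each block along the $\beta$-edge leaving its node and apply the matrix of that edge. Blocks with no such edge are discarded, and blocks arriving at the same node are added. On states $x=(w',w)$, put
$$T_\beta x=(CT'_\beta w,\ T'_\beta w),\qquad\Gamma x=(w',\ \tfrac a2w).$$
The test $|\Gamma x|>\sigma|x|$ is equivalent to $|w'|>\tau|w|$, and $w'=Cw$ after one step. So a state $(Cw,w)$ with $w$ supported on a single node follows the program exactly. This proves the first property.

Now take a trace with infinitely many ones. Then $w$ never vanishes, so every prefix of the trace labels a path. A path containing no complete header chain has boundedly many $1$-edges. Hence the trace contains some word $\langle q\rangle$.

A $1$-edge leaving a test node can be preceded and followed only by $0$-edges. Therefore every path labeled $\langle q\rangle$ ends at the test node of line $q$. After this word, $w$ is supported on that node, which proves the second property. ∎

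### 4.2. Prescribing the largest density

Let $\varpi=\langle1\rangle0\langle2\rangle1$, a word of length $11$ with six ones. Let
$$f(\theta)=\frac{6\theta}{1+11\theta},$$
which maps $[0,1]$ increasingly onto $[0,\frac12]$.

**Theorem 1.** *Let $\mathcal A\subseteq[\tau_0,\tau_1]\times[0,1]$ be analytic. There is a program with $16$ registers such that, for every $\tau\in[\tau_0,\tau_1]$:*

*(i) the supremum of the densities of its traces is $\sup\big(\{0\}\cup\{f(\theta):(\tau,\theta)\in\mathcal A\}\big)$;*

*(ii) for every $j$, some trace begins with $\varpi^j$.*

*The number of lines is an absolute constant. If $\mathcal A$ is $\Sigma^1_1$, there is also such a program with rational coefficients, whose number of lines depends on $\mathcal A$.*

The idea is that the initial state contains three guesses: a number $y$ that encodes $\tau$, a rate $\theta$, and a witness $\omega$ that $(\tau,\theta)\in\mathcal A$. The program checks the witness against more and more of the sets $H_j$ in (2). It does so slowly, so that checking produces ones with density zero. Meanwhile it earns credit at rate $\theta$, and after each successful check it spends the credit on a burst of words $\varpi$. The burst tests whether $y$ matches the actual threshold. This test makes every burst finite, and it allows arbitrarily long bursts only if the guess is exact.

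We give the construction here and its analysis in Appendix A.

**Registers.** The registers are $v_0,y,\theta,\omega,c,\bar c,r,s,t,\varphi,\lambda_1,\lambda_2$ and $u\in\mathbb R^4$. Write $P=(y,\theta,\omega)$. Additive constants stand for multiples of $v_0$, and we describe the program for $v_0=1$. Put
$$R=9\tau_1/\tau_0,\qquad\Lambda=4\tau_1R\ge36\tau_1,\qquad\zeta=\tau_0/\Lambda\le1/36 .$$

**Comparisons.** A *guard* tests $9\tau_1|v_0|>\tau|v|$ and sets $v\leftarrow0$ if the test fails. It is passed if $|v|\le8$, and passing it implies $|v|<R$. For a linear expression $X$ in the registers, $\mathrm{Big}(X)$ is a guard followed by the test $\Lambda|X|>\tau|v|$. When the guard is passed, we have $1\le|v|<R$, so
$$\mathrm{Big}(X)\text{ is true if }|X|\ge\tfrac12,\text{ and false if }|X|\le\zeta.\tag{3}$$

**The script.** Represent $\mathcal A$ as in (2), and let $\hat\tau(P)=\Lambda y/\sqrt{1+|P|^2}$. Define the open sets
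$$U_j=\{P\in(-2^{-j},1+2^{-j})^3:(\hat\tau(P),\theta,\omega)\in H_1\cap\dots\cap H_j\},$$
$$\textstyle\Omega=\bigcup_j\,U_j\times(2^{-j},\infty)\subseteq\mathbb R^4.$$
A *record* is a nonempty word $e_1\dots e_k$ over $\{0,1\}^4$. Its *ball* is the closed ball with center $\sum_i2^{-i}e_i$ and radius $2^{-k}/\zeta$. The *script* is an infinite sequence listing exactly the records whose ball lies in $\Omega$. Each record is followed by a separator, and extra separators are allowed. Each symbol is coded by five bits, and unused codes are read as separators.

If $\mathcal A$ is $\Sigma^1_1$, the script can be taken computable. Indeed, $\Omega$ is then a computably listed union of rational boxes, and a ball lies in $\Omega$ exactly when finitely many of these boxes cover it.

**The source.** The bits $\alpha_0\alpha_1\dots$ of the script are produced by a *source*. In the general case, restarting the source sets $\lambda_1\leftarrow(1-\zeta)\sum_i\alpha_i\zeta^i$ and $\lambda_2\leftarrow0$. One step returns the bit $\alpha=\mathrm{Big}(\lambda_1)$ and sets $\lambda_1\leftarrow(\lambda_1-(1-\zeta)\alpha)/\zeta$. By (3), the bits are read correctly.

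For a computable script we use instead a two-counter machine that prints it [17], and one step is one instruction. A counter value $j$ is stored as $\lambda_i=2^{-j}$, and it is nonzero exactly when $\mathrm{Big}(1-\lambda_i)$ is true. All coefficients are then rational.

**Checking a record.** At the start of a record, set $u\leftarrow\frac\zeta2(P,\bar c)$. For each letter $e$, set $u\leftarrow2u-\frac\zeta2e$ and evaluate $\mathrm{Big}(u)$. If it is true, skip the rest of the record. The record is *accepted* if all these evaluations are false.

**Ticks.** The subroutine *Tick* has three steps.

1. Set $s\leftarrow s/2$, then $t\leftarrow s$ and $\varphi\leftarrow\varphi+\zeta\theta$.
2. If $\mathrm{Big}(\varphi)$, set $\varphi\leftarrow\varphi-\zeta$ and call the tick *credited*. (This is first-order sigma-delta modulation.)
3. Execute a guard, and then a wait with test $\Lambda|t|>\tau|v|$. Each outcome $0$ doubles $t$ and halves $c$. In a credited tick it also halves $r$.

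**Algorithm 1.** The program of Theorem 1.

```
repeat forever
  Reset:  c ← c/2;  c̄ ← c;  r, s ← 1;  t, φ, u ← 0;  restart the source
  Search: read the script until a record is accepted,
          calling Tick before every step of the source
  Clear:  set all registers except v0, y, θ, ω, c, r to 0
  Burst:  while Λ|y − r| ≤ τ|v| < Λ|y + r| do r ← 2r
```

The two tests of Burst are lines $1$ and $2$, so a completed *round* of Burst prints $\varpi$. Flags, partly read symbols and return addresses are stored in the line number. In Search, boundedly many lines are executed between consecutive ticks.

## 5. THE THRESHOLD CURVES OF PETC

### 5.1. From two-mode systems to loops

**Theorem 2.** *For every two-mode system of dimension $d$ and every integer $p\ge1$, there is a stable loop with $B=I$ and $n=d(p+2\bar k-2)$ such that, for every $\sigma\in[a,b]$:*

*(i) the image of every trace under the substitution $0\mapsto\bar k$, $1\mapsto1^p\bar k$ is an IST sequence;*

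*(ii) every IST sequence is a finite word followed by such an image.*

*If $a$ and the two-mode system are rational, the $M(k)$ can be taken algebraic, and rational if $\bar k=2$.*

The proof is in Appendix B. It starts from a loop with $M(\bar k)=0$ in which all the relevant intermediate states are linearly independent. Their mutual distances, and hence the triggering decisions, can then be set by a choice of coordinates. The matrices $T_0,T_1$ are inserted as a small perturbation of $M(\bar k)$. Their small size is harmless because (1) is invariant under scaling.

### 5.2. The characterization

**Theorem 3.** *Let $\bar k\ge2$, $0<a<b<1$, $0<\varepsilon<1$, and $g:[a,b]\to[1+\varepsilon,\bar k]$.*

*(i) There is a stable loop with $\mathrm{SAIST}=g$ on $[a,b]$ if and only if $g$ is lower semianalytic. One can take $B=I$ and $n\le C\bar k/\varepsilon$, where $C$ is an absolute constant.*

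*(ii) Let $a,b$ be rational. There is a stable loop with algebraic $M(k)$ and $\mathrm{SAIST}=g$ on $[a,b]$ if and only if $g$ is effectively lower semianalytic. For $\bar k=2$ the $M(k)$ can be taken rational.*

*(iii) In both cases the loop can be chosen so that, at every $\sigma\in[a,b]$, every finite-state abstraction has value less than $1+\varepsilon$.*

*Proof.* Necessity is Proposition 1. For sufficiency, put
$$p=\Big\lceil\frac{2(\bar k-1)}{\varepsilon}\Big\rceil,\qquad\Psi(x)=1+\frac{\bar k-1}{1+px}.$$
The function $\Psi$ is decreasing, with $\Psi(0)=\bar k$ and $\Psi(\frac12)\le1+\varepsilon$. The set
$$\mathcal A=\{(\tau(\sigma),\theta):\ \sigma\in[a,b],\ \theta\in[0,1],\ g(\sigma)<\Psi(f(\theta))\}$$
is analytic in case (i) and $\Sigma^1_1$ in case (ii). Apply Theorem 1, Lemma 2 and Theorem 2 in turn. In case (i), $d$ is an absolute constant, and $n\le4d\bar k/\varepsilon$.

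The substitution turns a word of length $\ell$ with $j$ ones into $\ell+pj$ ISTs with sum $\bar k\ell+pj$. Their average is $\Psi(j/\ell)$. Hence the image of a trace $\beta$ has limit average $\Psi(\operatorname{dens}\beta)$. Finite prefixes do not affect limit averages, so
$$\mathrm{SAIST}(\sigma)=\inf\Big(\{\bar k\}\cup\{\Psi(f(\theta)):\theta\in[0,1],\ \Psi(f(\theta))>g(\sigma)\}\Big).$$
The range of $\Psi\circ f$ contains $[1+\varepsilon,\bar k]$, so this infimum equals $g(\sigma)$.

For (iii), let $\varpi'$ be the image of $\varpi$. By Theorem 1(ii), any abstraction has initial paths with output $(\varpi')^j$ for all $j$. For large $j$, two copies of $\varpi'$ start at the same vertex. This gives a reachable cycle of mean $\Psi(\frac6{11})<\Psi(\frac12)\le1+\varepsilon$. ∎

**Remark 1.** The margin $\varepsilon$ cannot be removed. By Proposition 2, a function with $g(a)>1$ and $g(b)=1$ is not a threshold curve.

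### 5.3. Consequences for abstractions and computability

Theorem 3 allows threshold curves that are strictly decreasing, nowhere continuous, or not Borel measurable. For the last, let $g=1+\varepsilon$ on an analytic non-Borel set and $g=\bar k$ elsewhere. The choice $g\equiv\bar k$ gives the following.

**Corollary 1.** *There is a stable loop such that, at every $\sigma\in[a,b]$, every initial state has average IST $\bar k$, while every finite-state abstraction has value less than $1+\varepsilon$.*

Thus the gap of [1, Example 1] occurs in PETC. It can cover almost all of $[1,\bar k]$, and it can persist on a whole interval of thresholds. The next result shows that replacing abstractions by another method does not help in general.

**Corollary 2.** *Let $a,b,\varepsilon$ be rational. There is a stable loop with algebraic $M(k)$ whose SAIST takes only the values $1+\varepsilon$ and $\bar k$ on $[a,b]$, and for which*
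$$\{\sigma\in[a,b]\cap\mathbb Q:\ \mathrm{SAIST}(\sigma)=1+\varepsilon\}$$
*is $\Sigma^1_1$-complete. For this loop, no algorithm produces from each rational $\sigma\in[a,b]$ a convergent sequence of rationals whose limit is at distance less than $(\bar k-1-\varepsilon)/2$ from $\mathrm{SAIST}(\sigma)$.*

*Proof.* Let $Z$ be a $\Sigma^1_1$-complete set of positive integers. Put $g=1+\varepsilon$ on $\{a+(b-a)/j:j\in Z\}$ and $g=\bar k$ elsewhere, and apply Theorem 3(ii). Given an algorithm as described, $j\in Z$ would hold exactly when the corresponding limit is below $(\bar k+1+\varepsilon)/2$. That condition is arithmetical, and $Z$ is not. ∎

The constant estimate $(\bar k+1)/2$ has error at most $(\bar k-1)/2$ for every loop. Since $\varepsilon$ is arbitrary, no convergent computable scheme has a smaller worst-case error over stable loops with algebraic data.

## 6. A TWO-DIMENSIONAL EXAMPLE

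The loops above are specially constructed, but monotonicity already fails for a double integrator under proportional-derivative control. With the checking period $h$ absorbed into the matrices, let
$$A=h\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=h\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}-\delta&-1\end{bmatrix}.\tag{4}$$

**Proposition 3.** *Let $0<h\le1/(2\bar k)$. There are numbers $0=\sigma'_0<\sigma_1<\sigma'_1<\dots<\sigma_{\bar k-1}<\sigma'_{\bar k-1}$ with the following property. Fix finitely many thresholds. For every sufficiently small $\delta>0$, the loop (4) and all loops sufficiently close to it are stable and satisfy, at these thresholds,*
$$\mathrm{SAIST}(\sigma)\le k\ \text{ if }\sigma'_{k-1}<\sigma<\sigma_k,\qquad\mathrm{SAIST}(\sigma)=\bar k\ \text{ if }\sigma_k<\sigma<\sigma'_k .$$

*Proof.* With $t=kh\le\frac12$,
$$M(k)=\begin{bmatrix}1-\delta t^2/2&t-t^2/2\\-\delta t&1-t\end{bmatrix}.$$
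In the coordinates $(x_1+x_2,x_2)$, its absolute column sums are $1-\delta t^2/2$ and $1-t+t^2/2+O(\delta)$. Also, $A+BK$ is Hurwitz for $\delta>0$. So the loop is stable for small $\delta>0$, and stability is an open condition. It remains to prove the two claims for all loops near the one with $\delta=0$.

At $\delta=0$, the matrix $M(k)$ acts on $z=x_1/x_2$ by
$$z\mapsto z+\frac t{1-t}(z-z_k),\qquad z_k=-1+\frac t2\in(-1,-\tfrac34].\tag{5}$$
The relative error after $k$ periods is
$$\rho_k(z)=\frac{|(t-t^2/2,\ t)|}{|(z+t-t^2/2,\ 1-t)|}.$$
On $J=[-2,-\frac12]$ we have $z+t-t^2/2<0$. Hence $\rho_k$ has positive derivative on $J$, and $\rho_1<\dots<\rho_{\bar k}$ there. Put $\sigma_k=\rho_k(z_k)=t/(1-t)$ and $\sigma'_k=\rho_k(z_{k+1})$. These numbers are ordered as stated.

If $\sigma'_{k-1}<\sigma<\sigma_k$, the eigenvector $(z_k,1)$ of $M(k)$ has IST $k$, with all inequalities strict. Its eigenvalue $1-t$ is simple and nonzero. So $k^\omega$ is an IST sequence of all nearby loops.

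If $\sigma_k<\sigma<\sigma'_k$, let $z^*\in(z_k,z_{k+1})$ solve $\rho_k(z^*)=\sigma$. On $J$, the IST is at most $k$ for $z>z^*$ and at least $k+1$ for $z\le z^*$. By (5), every real $z>z^*$ moves right and every $z\le z^*$ moves left, by amounts bounded away from zero. Hence, for any $Z$, every trajectory enters the cone $|x_1|\ge Z|x_2|$. For large $Z$, all relative errors on this cone are below $\sigma$, and every $M(j)$ maps its nonzero points into its interior.

The crossing at $z^*$ is transversal, and the other conditions are strict inequalities on compact sets of directions. So they persist for nearby loops, and all IST sequences of those loops end in $\bar k^\omega$. ∎

For $h=0.05$ and $\bar k=10$, the formulas give $\sigma_1\approx0.05263$, $\sigma'_1\approx0.05333$ and $\sigma_2\approx0.1111$. For small $\delta>0$ we therefore have:

| $\sigma$ | 0.05 | 0.053 | 0.1 |
|---|---|---|---|
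| SAIST | 1 | 10 | at most 2 |

The peaks are narrow, so a coarse grid of thresholds can miss them. The low values come from repelling lines, whose influence on the SAIST is discussed in [7].

## 7. CONCLUSIONS

On a compact interval of thresholds in $(0,1)$, and for values bounded away from one checking period, lower semianalyticity is the only constraint on the threshold curve of a stable linear loop. In the worst case, finite abstractions certify almost nothing, and no convergent algorithm improves on a constant estimate. Any general guarantee for the method of [1] therefore needs hypotheses beyond stability and the form of the triggering rule.

The loops of Theorem 3 are high-dimensional and fully actuated, and they rely on exact linear relations. We do not claim that their curves survive perturbations of the plant, so there is no conflict with the robustness results of [1, §5.4]. Proposition 3 shows that large oscillations do survive. We leave open which curves can be approximated robustly, and which occur in low dimension or with a single input.

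## Appendix A. Proof of Theorem 1

Fix $\tau\in[\tau_0,\tau_1]$. Call an execution *recurrent* if $v_0=1$, it passes every guard, and it performs Reset infinitely often. A *stage* runs from one Reset to the next. Constants in $O(\cdot)$ do not depend on the stage.

**Step 1: bursts and waits.** Burst terminates from every state. Indeed, a completed round implies $|y-r|<|y+r|$, so $r\ne0$. As $r$ doubles with all other registers fixed, $\Lambda|y-r|/|v|$ tends to $\Lambda>\tau$.

During a wait that follows a passed guard, with $v_0=1$, only $t$ grows in modulus. So $1\le|v|<R+|t|$. The wait therefore continues while $|t|\le\zeta$, and it ends once $|t|\ge\frac12$.

**Step 2: an execution of positive density is recurrent, up to scaling.** Such an execution never fails a guard and never stays in a wait forever. Since Burst terminates, it executes a guard. Hence $v_0\neq0$, and we can scale to $v_0=1$.

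If it performed Reset only finitely often, it would stay in Search forever. Then $s\to0$, so by Step 1 the lengths of the waits would tend to infinity. Boundedly many symbols are printed between waits, so the density would be zero.

**Step 3: a recurrent execution has a valid witness.** The vector $P$ is constant, and $c\to0$. After $k$ letters of a record,
$$u=\tfrac\zeta2\,2^k\Big((P,\bar c)-\sum_{i\le k}2^{-i}e_i\Big).\tag{A.1}$$
By (3), acceptance implies $|u|<\frac12$, so $(P,\bar c)$ lies in the ball of the record. After a Reset the script is read correctly. Hence $(P,\bar c)\in\Omega$ in every stage.

Since $\bar c\to0$ and the $U_j$ decrease, $P\in\bigcap_jU_j$. Therefore
$$P\in[0,1]^3,\qquad(\hat\tau(P),\theta)\in\mathcal A.\tag{A.2}$$
Each ball in the script is a compact subset of $\mathbb R^3\times(0,\infty)$, so its record is accepted in only finitely many stages. Thus the number $W$ of ticks in a stage tends to infinity.

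**Step 4: counting within a stage of a recurrent execution.** The $i$-th wait starts with $t=2^{-i}$. By Step 1 it has $i+O(1)$ outcomes $0$.

Let $\chi_i=1$ if the $i$-th tick is credited, and $\chi_i=0$ otherwise. After $j$ ticks, $\varphi=\zeta\sum_{i\le j}(\theta-\chi_i)$, and the guard gives $|\varphi|<R$. Summation by parts yields $\sum_{i\le W}i(\chi_i-\theta)=O(W)$. So Burst starts with
$$r=2^{-N},\qquad N=\theta W^2/2+O(W).$$

Consider a prefix of the trace of the stage, of length $\ell$ and with $m$ ones. If it contains $i$ complete ticks, then $\ell\ge i^2/2-O(i)$, so $i=O(\sqrt\ell)$. If the prefix ends before Burst, this gives $m=O(\sqrt\ell)$. Otherwise, let $j$ be its number of completed rounds. Then
$$\ell=W^2/2+11j+O(W),\qquad m=6j+O(W),$$
and consequently
$$m-f(\theta)\ell=\frac{6}{1+11\theta}\,(j-N)+O(\sqrt\ell).\tag{A.3}$$
The stage lengths tend to infinity, so errors of order $\sqrt\ell$ per stage do not affect the density.

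**Step 5: the upper bound in (i).** Take a recurrent execution, and consider stages late enough that $|c|\le1$. During Burst, $|v|\le3+r$. A completed round requires $\Lambda(r-1)\le\tau_1(3+r)$, and hence $r<2$. So there are at most $N+1$ rounds. By Step 4, the density is at most $f(\theta)$. If $\hat\tau(P)=\tau$, then $(\tau,\theta)\in\mathcal A$ by (A.2), as required.

Suppose instead that $\hat\tau(P)\ne\tau$, and put $\nu=\sqrt{1+|P|^2}$. During Burst, $\nu\le|v|\le\nu+|c|+r$. A completed round gives $\big|\Lambda y-\tau|v|\big|\le\Lambda r$, so
$$0<|\Lambda y-\tau\nu|\le(\Lambda+\tau)r+\tau|c| .$$
Since $c\to0$, this bounds $r$ away from zero in all completed rounds of late stages. The number of rounds per stage is then bounded. Hence $m=O(\sqrt\ell)$ for every prefix of a stage, and the density is zero. With Step 2, this proves the upper bound.

**Step 6: the lower bound in (i).** Let $(\tau,\theta)\in\mathcal A$, and choose $\omega$ with $(\tau,\theta,\omega)\in\bigcap_jH_j$. The function $\hat\tau$ vanishes at $y=0$ and is at least $\Lambda/2>\tau$ at $y=1$. So we can choose $y\in[0,1]$ with $\hat\tau(P)=\tau$. Then $P\in\bigcap_jU_j$. Start at Reset with this $P$, with $v_0=c=1$, and with all other registers zero.

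Induction using (3) gives the following bounds at every guard:

- $\varphi\in[0,\frac12+\zeta]$, because step 2 of Tick returns it to $[0,\frac12]$;
- $|u|\le1+\zeta$, because $u$ is doubled only when $|u|<\frac12$;
- every other register lies in $[0,1]$.

So $|v|\le8$, and every guard is passed. Every wait ends, since $t>0$.

In each stage $0<\bar c\le1$, so $(P,\bar c)\in\Omega\cap[0,1]^4$. Let $e_1e_2\dots$ be a binary expansion of this point. For large $k$, the ball of $e_1\dots e_k$ lies in $\Omega$, so this record is in the script. Along it, (A.1) gives $|u|\le\zeta$. The record is therefore accepted, unless an earlier one was. Hence Search ends, and the execution is recurrent.

After the first Reset we always have $0\le c\le r$, because $c$ is halved whenever $r$ is. Also $\Lambda y=\tau\nu$, so $y\ge\zeta$. During Burst, whenever $0<r\le\zeta$,
$$\Lambda|y-r|<\tau\nu\le\tau|v|\le\tau\nu+2\tau r<\Lambda(y+r),\tag{A.4}$$
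and the round is completed. Each stage thus has $N+O(1)$ rounds. By (A.3), the density is $f(\theta)$.

**Step 7: proof of (ii).** Start at Burst with $v_0=1$, $r=2^{-j}\zeta$ and $y$ such that $\hat\tau(y,0,0)=\tau$, with all other registers zero. By (A.4), at least $j$ rounds are completed.

Finally, in the general case $\mathcal A$ enters the program only through the constant loaded into $\lambda_1$. So the number of lines is an absolute constant. ∎

## Appendix B. Proof of Theorem 2

Write $S=S_{\bar k}$ and $m_k=1-S_k/S$, so that $m_{\bar k}=0$. Let $\mu=p+2\bar k-2$.

**Lemma 3.** *The following $\mu$ rational functions are linearly independent over $\mathbb R$:*
$$m_1^i\ \ (0\le i\le p),\qquad m_k\ \ (2\le k<\bar k),\qquad m_km_1^p\ \ (1\le k<\bar k).\tag{B.1}$$

*Proof.* The degrees of $S_1,\dots,S_{\bar k-1}$ are distinct modulo $\deg S=\bar k-1$. These polynomials are therefore independent over the field $\mathbb R(S)$, and so are $1,m_2,\dots,m_{\bar k-1}$. A real linear relation among (B.1) has the form
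$$Q(m_1)+\sum_{k=2}^{\bar k-1}(c_k+c'_km_1^p)\,m_k=0,$$
with $Q$ a polynomial. Since $m_1=1-1/S$ lies in $\mathbb R(S)$, the functions $Q(m_1)$ and $c_k+c_k'm_1^p$ all vanish. Since $m_1$ is nonconstant, the relation is trivial. ∎

**Step 1: a loop with $M(\bar k)=0$.** For $1\le k<\bar k$, the function $m_k(z)$ tends to $1$ from below as $z\to\infty$. By Lemma 3, the Wronskian of (B.1) is a nonzero rational function. So we can choose a rational $z_0>1$ at which the Wronskian is nonzero and
$$m_k(z_0)>\frac1{1+a},\qquad m_k'(z_0)>0\qquad(1\le k<\bar k).\tag{B.2}$$
The Taylor expansions of (B.1) at $z_0$ then form a basis of $V=\mathbb R[z]/(z-z_0)^\mu$.

On the state space $V\otimes\mathbb R^d$, let $E_0$ be multiplication by $z$, and let $D=-S(E_0)^{-1}$. For the loop given by Lemma 1, $M(k)$ is multiplication by $m_k$.

**Step 2: coordinates.** Denote the $\mu$ coordinate inclusions $\mathbb R^d\to(\mathbb R^d)^\mu$ by $\iota_i$ $(0\le i\le p)$, $\iota'_k$ $(2\le k<\bar k)$ and $\iota''_k$ $(1\le k<\bar k)$. Identify $V\otimes\mathbb R^d$ with the Euclidean space $(\mathbb R^d)^\mu$ by
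$$\begin{aligned}1\otimes x&=\iota_1x+\iota_0\Gamma x,&m_1^i\otimes x&=\iota_ix\quad(1\le i\le p),\\ m_k\otimes x&=1\otimes x+\tfrac a2\iota'_kx\quad(k\ge2),\qquad&m_km_1^p\otimes x&=\iota_px+\tfrac a2\iota''_kx .\end{aligned}$$
This is an isomorphism because $\Gamma$ is invertible. For $x\ne0$ and $\sigma\in[a,b]$, the checks in (1) behave as follows.

(a) From $1\otimes x$, the first check triggers exactly when $|\Gamma x|>\sigma|x|$. At the checks $2,\dots,\bar k-1$ the relative error is at most $a/2$.

(b) From $m_1^i\otimes x$ with $1\le i<p$, the relative error at the first check is $\sqrt2$, so it triggers.

(c) From $m_1^p\otimes x$, the relative error is at most $a/2$ at every check $k<\bar k$.

**Step 3: inserting the two modes.** Define a linear map $L$ by
$$L(1\otimes x)=1\otimes T_0x,\qquad L(m_1^p\otimes x)=1\otimes T_1x,$$
and by $L=0$ on the other summands given by (B.1).

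The derivative of the map $E\mapsto S(E)$ at $E_0$ is a polynomial in left and right multiplication by $E_0$. These two operators commute, and each has $z_0$ as its only eigenvalue. So the only eigenvalue of the derivative is $S'(z_0)>0$. By the inverse function theorem, for small $\eta>0$ there is a solution $E_\eta$ of
$$S(E_\eta)=(\eta L-I)D^{-1},\tag{B.3}$$
with $E_\eta\to E_0$ as $\eta\to0$.

Apply Lemma 1 to $D$ and $E_\eta$. Then $M(1)=I+D$ is unchanged and $M(\bar k)=\eta L$, while the other $M(k)$ change continuously with $\eta$. For small $\eta$, statements (a)–(c) remain true with "less than $a$" in place of "at most $a/2$".

Let $\beta$ be the output of the two-mode system at $x$. From $1\otimes x$, the loop generates $\bar k$ if $\beta=0$ and $1^p\bar k$ if $\beta=1$. In both cases it arrives at $\eta\,(1\otimes T_\beta x)$. This also holds for $x=0$. Scale invariance now gives (i).

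**Step 4: all other initial states.** The range of $M(\bar k)$ lies in $1\otimes\mathbb R^d$. So (ii) follows if every trajectory has the IST $\bar k$ at least once.

First let $\eta=0$, and put $G=E_0-z_0I$, which is nilpotent. By (B.2), for $k<\bar k$,
$$M(k)=m_k(z_0)\exp\big(\gamma_kG+G^2Q_k(G)\big),$$
where $\gamma_k>0$ and $Q_k$ is a polynomial. A product of $j$ such matrices is a positive multiple of $\exp(\gamma G+G^2Q(G))$. Here $\gamma\ge j\min_k\gamma_k$, and both $\gamma$ and the coefficients of $Q$ are $O(j)$.

Given $\xi\ne0$, choose $i$ with $G^i\xi\ne0=G^{i+1}\xi$. Then
$$\exp\big(\gamma G+G^2Q(G)\big)\xi=\frac{\gamma^i}{i!}G^i\xi+O(j^{i-1}).$$
So the direction of the product applied to $\xi$ converges to that of $G^i\xi\in\ker G$. On $\ker G\setminus\{0\}$, (B.2) gives
$$|M(k)\xi'-\xi'|<a|M(k)\xi'|\qquad\text{for all }k<\bar k.\tag{B.4}$$

Hence, for every unit vector $\xi$ and every sequence $k_1k_2\dots$ in $\{1,\dots,\bar k-1\}$, some vector $\xi'=M(k_j)\cdots M(k_1)\xi$ satisfies (B.4). This condition is open jointly in $\xi$, the sequence and $\eta$. The set of pairs of a unit vector and a sequence is compact. So the condition holds for all such pairs when $\eta$ is small.

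A state satisfying (B.4) has IST $\bar k$ at every $\sigma\ge a$, and so does the zero state. Therefore no trajectory avoids the IST $\bar k$ forever.

**Step 5: stability and algebraicity.** At $\eta=0$, the matrices $M(k)$ are simultaneously triangular, with diagonal entries $m_k(z_0)\in[0,1)$. After a diagonal rescaling of the triangularizing basis, they are all strict contractions. The only eigenvalue of $A+BK=\Phi^{-1}D$ is
$$-\frac{\log z_0}{(z_0-1)S(z_0)}<0 .$$
Both properties persist for small $\eta$, so the loop is stable.

For rational data, take $\eta$ rational. Then (B.3) is a system of polynomial equations with rational coefficients, and its Jacobian at $E_\eta$ is nonsingular. So $E_\eta$ and all the $M(k)$ are algebraic. The matrices $M(1)$ and $M(\bar k)$ are rational, which covers the case $\bar k=2$. ∎
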